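# The convex hull of TU integer recourse models: A dichotomy, universality, and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine for which complete, sufficiently expensive, totally unimodular (TU) recourse structures the convex hull of the integer recourse function is always a continuous recourse function. The answer depends on one integer $\rho$, read off from the edges of the dual feasible region. If $\rho\le1$, then for every right-hand side distribution with finite mean the hull is the LP relaxation under a modified distribution. If $\rho\ge2$, then for some independent, log-concave, piecewise polynomial densities the hull is not a continuous recourse function for any deterministic recourse and technology matrices. With such densities, the convex hull of any nonempty algebraic subset of a $(\rho-1)$-dimensional cube is an affine image of a face of the hull, and for $\rho\ge29$ the hull need not be semidefinite representable. Finally, when the number of rows is part of the input, exact evaluation of the hull is $\exists\mathbb R$-hard for such densities, even in a pooling model with $\rho=1$.

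**Keywords** Stochastic programming · Integer recourse · Convex hull · Semidefinite representations

## 1 Introduction

Integer recourse models describe decisions that are taken before a random demand is known and are corrected afterwards in whole units (see, e.g., Birge and Louveaux (1997)). The two-stage model is

$$\min_x\{cx+Q(z): Ax\ge b,\ Tx=z,\ x\in\mathbb R^{n_1}_+\},$$

with recourse function and second-stage value function

$$Q(z):=\mathbb E[v(\omega-z)],\qquad v(s):=\min_y\{qy: Wy\ge s,\ y\in\mathbb Z^{n_2}_+\},\qquad z,s\in\mathbb R^m .$$

Our standing assumptions are that

(i) the recourse is complete, so that $v<\infty$,

(ii) the recourse is sufficiently expensive, so that $v>-\infty$,

(iii) $\omega$ has a finite mean, and

(iv) $W$ is totally unimodular.

Since $Q$ is usually non-convex, one would like to replace it by its convex hull $Q^{**}$, the greatest convex function below it. For simple integer recourse, Klein Haneveld et al. (1995) show that $Q^{**}$ is, up to a constant, the recourse function of a continuous model with another distribution. Van der Vlerk (2004) claims the same for every TU matrix, with an explicit discrete distribution. Romeijnders and Van der Vlerk (2012) refute this claim and ask how else the hull might be obtained.

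Their counterexamples have simple recourse, where a correct distribution is known to exist. Thus they refute Van der Vlerk's formula but leave its underlying principle open: is the convex hull of a TU integer recourse function always *some* continuous recourse function? If not, do independence and a well-behaved shape of the densities give it any other usable form?

Later work has concentrated on approximation. Error bounds in terms of the total variations of the densities are derived by Romeijnders et al. (2015, 2016b) for TU recourse and by Romeijnders et al. (2016a) for mixed-integer recourse; see also Kryeziu (2026). The scaled cuts of Van der Laan and Romeijnders (2024) recover the convex hull over the first-stage feasible region in the limit. To our knowledge, the two questions above have remained unanswered.

We answer the first question for every pair $(W,q)$. The principle holds exactly when the second stage splits into groups of rows, each of which acts nonlinearly only through a single signed sum. In every other case it fails, even if the continuous model may have new matrices and random costs, and even for independent log-concave densities of arbitrarily small total variation. This follows from a universality theorem, in the spirit of Mnëv (1988) and Datta (2003), which realizes prescribed algebraic sets as sets of optimal solutions. Combined with a theorem of Scheiderer (2018), it also rules out semidefinite formulations of the hull in general.

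The same construction shows that the hull is hard to evaluate exactly, even where the principle holds. In the hardness results of Dyer and Stougie (2006), Hanasusanto et al. (2016), and Buchheim (2026) for two-stage models, the difficulty lies in computing an expectation. In our instances $Q$ can be evaluated in polynomial time, and the difficulty comes from convexification alone.

## 2 The dual feasible region and the main results

We number the rows $0,\dots,m-1$. By (i) and (ii), the dual feasible region $\Lambda:=\{\lambda\in\mathbb R^m_+:\lambda W\le q\}$ is a nonempty polytope. By (iv) and LP duality,

$$v(s)=v_{LP}(\lceil s\rceil),\qquad v_{LP}(s):=\max_{\lambda\in\Lambda}\lambda s .$$

Since $v_{LP}$ is convex and Lipschitz continuous,

$$Q(z)-v_{LP}(-z)\quad\text{and}\quad Q^{**}(z)-v_{LP}(-z)\quad\text{are bounded on }\mathbb R^m. \tag{1}$$

The constraints of $\Lambda$ read $\lambda\bar W\le\bar q$, where $\bar W:=(W,-I)$ is TU and $\bar q:=(q,0)$. By Cramer's rule, every edge of $\Lambda$ is parallel to a vector $\nu\in\{0,\pm1\}^m$. We call $\{i:\nu_i\ne0\}$ the *support* of the edge. We also use the subspace

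$$L:=\{y\in\mathbb R^m:\lambda y\text{ is constant on }\Lambda\}.$$

It is spanned by columns of $\bar W$, and hence by integer vectors.

**Definition 1** The *coupling rank* $\rho$ of $(W,q)$ is the largest dimension of the coordinate projection of $\Lambda$ onto the support of one of its edges. If $\Lambda$ is a point, then $\rho:=0$.

If $\Lambda$ is full-dimensional, then $\rho$ is the largest number of dual prices that change along one edge.

*Example 1* For simple recourse $\Lambda$ is a box, so $\rho\le1$. For a single recourse variable covering $m\ge2$ rows, with $W=(1,\dots,1)^\top$ and $q=1$, the region $\Lambda$ is a simplex and $\rho=2$.

*Example 2* Let row $0$ be a depot and let the other rows be retailers. A unit can be bought at the depot at cost $1$, sent to a retailer at cost $\hat q\ge0$, and returned for free. Then $\Lambda=\{\lambda:0\le\lambda_0\le1,\ 0\le\lambda_i-\lambda_0\le\hat q\text{ for }i\ge1\}$, and

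$$v(s)=\Big(\sum_{i\ge0}\lceil s_i\rceil\Big)^++\hat q\sum_{i\ge1}\lceil s_i\rceil^+ .$$

If $\hat q>0$, then $\rho=m$. If $\hat q=0$, then $\rho=1$, and we speak of the *pooling model*.

**Definition 2** A *continuous recourse function* is the sum of an affine function and a function

$$z\mapsto\mathbb E\Big[\min_y\{q'y:W'y\ge h'-T'z,\ y\ge0\}\Big],\qquad z\in\mathbb R^m.$$

Here $W'$ and $T'$ are deterministic real matrices of any size, $(q',h')$ is random, and the minimum is integrable for every $z$.

**Definition 3** A random vector is *regular* if its components are independent and each has a log-concave density with bounded support and finitely many polynomial pieces.

**Theorem 1** *The following statements about $(W,q)$ are equivalent.*

*(a) $\rho\le1$.*

*(b) For every $\omega$ with finite mean there is a random vector $\psi$ with finite mean such that $Q^{**}(z)=\mathbb E[v_{LP}(\psi-z)]$ for all $z\in\mathbb R^m$.*

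*(c) For every regular $\omega$, the hull $Q^{**}$ is a continuous recourse function.*

The next result describes what happens when $\rho\ge2$. For $c\in\mathbb R^m$, let

$$\mathcal F(c):=\operatorname*{argmin}_{z\in\mathbb R^m}\{cz+Q^{**}(z)\}.$$

These sets correspond to the exposed faces of the epigraph of $Q^{**}$.

**Theorem 2** *Suppose that $\rho\ge2$. Let $g$ be a real polynomial such that $V:=\{x\in[-1,1]^{\rho-1}:g(x)=0\}$ is nonempty. Then there are a regular $\omega$ and a vector $c$ such that $\mathcal F(c)$ is affinely isomorphic to*

$$\operatorname{conv}\{(x,|x|^2):x\in V\}\times L,$$

*where $|\cdot|$ is the Euclidean norm. If $L=\{0\}$, then the set of minimizers of $cz+Q(z)$ is homeomorphic to $V$. The marginal densities can be chosen with arbitrarily small total variation.*

Recall that a set is *semidefinite representable* if it is a linear image of the solution set of a linear matrix inequality.

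**Corollary 1** *(a) For every nonempty compact convex semialgebraic set there is a number $\rho_0$ such that, for every $(W,q)$ with $\rho\ge\rho_0$, the set is an affine image of $\mathcal F(c)$ for some regular $\omega$ and some $c$.*

*(b) If $\rho\ge29$, then there is a regular $\omega$ for which the epigraph of $Q^{**}$ is not semidefinite representable.*

Part (b) applies, for instance, to Example 2 with 28 retailers and any $\hat q>0$.

Our last result concerns the class $\exists\mathbb R$ of problems that reduce in polynomial time to the real solvability of polynomial equations with integer coefficients. This class contains NP.

**Theorem 3** *Consider the pooling model. The input consists of $m$, a rational number $\bar Q$, and the densities of a regular $\omega$, listed piece by piece with rational breakpoints and coefficients. Deciding whether $Q^{**}(0)\le\bar Q$ is $\exists\mathbb R$-hard, even if the pieces have bounded degree and the supports have length polynomial in $m$.*

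Section 3 reduces Theorem 1 to Theorem 2. Section 4 constructs the densities, which are applied in Sections 5 and 6.

## 3 Convex hulls that are continuous recourse functions

### 3.1 Coupling rank at most one

The following proposition extends the one-dimensional argument of Klein Haneveld et al. (1995). Define

$$\pi_i(x):=\mathbb E\lceil\omega_i-x\rceil+x,\qquad \mu_i:=\inf_x\pi_i(x).$$

The function $\pi_i$ has period one. It is the function that Van der Vlerk (2004) minimizes to select his parameter $\alpha_i^*$.

**Proposition 1** *If $\rho\le1$, then $Q^{**}(z)=\mathbb E[v_{LP}(\psi-z)]$ for a random vector $\psi$ with mean $\mu$.*

*Proof* Let $\nu$ and $\nu'$ be edge directions whose supports $J$ and $J'$ intersect. The projection of $\Lambda$ onto $J$ is one-dimensional, so the restriction of $\nu'$ to $J$ is a nonzero multiple of that of $\nu$. Hence $J\subseteq J'$. By symmetry $J=J'$, and $\nu'=\pm\nu$.

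Thus the distinct edge directions $\nu^1,\dots,\nu^k$ have disjoint supports and form a basis for the directions of $\Lambda$. Every facet is parallel to all but one of them. Therefore $\Lambda=\lambda^0+\sum_j[0,\gamma_j]\nu^j$ with $\gamma_j>0$, and

$$v_{LP}(s)=\lambda^0s+\sum_j\gamma_j(\nu^js)^+ .$$

Consequently $Q$ is a sum of functions of disjoint groups of variables, and $Q^{**}$ is the sum of their hulls.

A row $i$ outside all supports contributes $\lambda^0_i(\pi_i(z_i)-z_i)$, whose hull is $\lambda^0_i(\mu_i-z_i)$. For such a row we put $\psi_i:=\mu_i$. It remains to treat one support, so assume that $v_{LP}(s)=\lambda^0s+\gamma(\nu s)^+$.

By (1), the convex function $Q^{**}(z)+\lambda^0z$ is bounded, and hence constant, on every hyperplane $\nu z=t$. Write it as $\gamma h(\nu z)$. Then $h$ is convex and $h(t)-(-t)^+$ is bounded. It follows that

$$h(t)=h(\infty)+\mathbb E[(\zeta-t)^+],$$

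where $\zeta$ has cumulative distribution function (cdf) $1+h'_+$ and a finite mean.

Let $\lambda$ be either endpoint of $\Lambda$. Then $\lambda z+Q(z)\ge\sum_i\lambda_i\pi_i(z_i)$, and the difference tends to zero when $z$ is shifted by large integer multiples of $\nu$ of the appropriate sign. Since $\lambda\ge0$, we obtain $\inf_z\{\lambda z+Q^{**}(z)\}=\lambda\mu$. For the two endpoints this reads

$$\gamma h(\infty)=\lambda^0\mu,\qquad \gamma\big(h(\infty)+\mathbb E\zeta\big)=(\lambda^0+\gamma\nu)\mu .$$

So $\mathbb E\zeta=\nu\mu$. The vector $\psi:=\mu+(\zeta-\nu\mu)\nu/|\nu|^2$ has mean $\mu$, satisfies $\nu\psi=\zeta$, and gives the required formula. □

### 3.2 Sets of minimizers

**Lemma 1** *If $\hat Q$ is a continuous recourse function, then the set of minimizers of $cz+\hat Q(z)$ is a polyhedron.*

*Proof* Let $\mathcal F$ be this set, assume that it is nonempty, and choose $z^0$ in its relative interior. Almost surely, the optimal value in Definition 2 is a finite convex function of $z$. Its expectation is affine on $\mathcal F$. By considering midpoints of pairs from a countable dense subset of $\mathcal F$, we see that it is itself almost surely affine on $\mathcal F$. A dual solution that is optimal at $z^0$ is then optimal throughout $\mathcal F$.

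A dual feasible solution is optimal at $z$ exactly when $h'-T'z$ lies in the cone generated by the columns of $(W',-I)$ with zero reduced cost. There are finitely many such cones. These conditions on $z$ are therefore linear inequalities with normals from a fixed finite list $a^1,\dots,a^k$. Hence the optimal value is almost surely affine on the polyhedron

$$\mathcal P:=\Big\{z\in\operatorname{aff}\mathcal F:\ a^jz\le\sup_{z'\in\mathcal F}a^jz',\ j=1,\dots,k\Big\}.$$

So $cz+\hat Q(z)$ is affine on $\mathcal P$. It is constant on the subset $\mathcal F$, which has the same affine hull. Thus $\mathcal P=\mathcal F$. □

*Proof of Theorem 1, given Theorem 2* Proposition 1 shows that (a) implies (b), and (b) clearly implies (c). If $\rho\ge2$, apply Theorem 2 to $V=[-1,1]\times\{0\}^{\rho-2}$. The convex hull of a parabolic arc is not a polyhedron, so (c) fails by Lemma 1. □

We will also need to pass from minimizers of the integer model to minimizers of its hull. If $c$ lies in the relative interior of $\Lambda$, then there is an $\alpha>0$ such that

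$$cz+v_{LP}(-z)=\max_{\lambda\in\Lambda}(c-\lambda)z\ge\alpha\operatorname{dist}(z,L),\qquad z\in\mathbb R^m. \tag{2}$$

**Lemma 2** *If $\omega$ is regular and $c$ lies in the relative interior of $\Lambda$, then $\mathcal F(c)$ is the convex hull of the set of minimizers of $cz+Q(z)$.*

*Proof* The function $cz+Q(z)$ is continuous and invariant under shifts by $\mathbb Z^m\cap L$. By (1) and (2), it grows linearly with $\operatorname{dist}(z,L)$. So it attains its minimum, and we subtract this minimum to obtain a function $f\ge0$. The convex hull $\mathcal H$ of the zeros of $f$ is the sum of a compact set and $L$, and $f^{**}$ vanishes on it.

If $z^0\notin\mathcal H$, choose an affine function $\ell$ that is negative on $\mathcal H$ and positive at $z^0$. It is constant along $L$. By compactness and linear growth, $f(z)/(1+\operatorname{dist}(z,L))$ is bounded away from zero on $\{\ell\ge0\}$. Hence $f\ge\varepsilon\ell$ on $\mathbb R^m$ for some $\varepsilon>0$, and $f^{**}(z^0)>0$. □

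## 4 Log-concave densities that encode a polynomial

Fix integers $d,D\ge1$ and signs $\nu_0=1$ and $\nu_1,\dots,\nu_d\in\{\pm1\}$. We write

$$l_i:=\lceil\omega_i-z_i\rceil,\qquad S:=\sum_{i=1}^d\nu_il_i .$$

Our aim is to make $\mathbb E[(l_0+S)^+]$ equal, near the origin, to a convex function of one signed sum plus any sufficiently small polynomial of degree at most $D$. We first choose $\omega_1,\dots,\omega_d$ so that every monomial can be recovered linearly from the distribution of $S$, although its second and third central moments are constant. We then use the density of $\omega_0$ to select the desired combination of monomials.

The construction uses the integers

$$R:=Dd^D+1,\qquad \sigma_i:=\sum_{r=0}^Di^rR^{D-r}\quad(i=1,\dots,d),\qquad B:=13d+8d^2D\sigma_d .$$

Let $K\ge(d+1)B$ be any integer that also exceeds a sufficiently large constant depending only on $D$, and put

$$N:=2K+1,\qquad M:=4dN+\tfrac12,\qquad \delta:=N^{-4},\qquad a:=\frac1{24d}.$$

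Note that $N\ge d^3$. In this section, constants in $O(\cdot)$ depend only on $D$.

Fix an even $C^3$ function $\beta$ that equals $1$ on $[0,\frac14]$, is a strictly decreasing polynomial with rational coefficients on $[\frac14,\frac12]$, and vanishes on $[\frac12,\infty)$. Let $\chi$ be the function of period one that equals $1-\beta(x/(4a))$ on $[-\frac12,\frac12]$. Thus $\chi(x)=0$ exactly when $\operatorname{dist}(x,\mathbb Z)\le a$, and $\chi(x)=1$ when $\operatorname{dist}(x,\mathbb Z)\ge2a$. Define

$$\tau(x):=x-\delta\chi(x),\qquad w_0:=z_0,\qquad w_i:=\tau(z_i)\quad(i=1,\dots,d).$$

The functions $\tau'-1$, $\tau''$ and $\tau'''$ are $O(\delta d^3)=O(N^{-3})$. In particular $\tau$ is increasing, and $\tau(x+1)=\tau(x)+1$.

### 4.1 Storing the monomials

**Lemma 3** *There is a regular vector $(\omega_1,\dots,\omega_d)$, with marginal densities at most $2/N$, that has the following properties.*

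*(a) $|l_i+w_i|\le2N$, and the first three moments of $l_i+w_i$ do not depend on $z_i$.*

*(b) The support of $l_i$ is the same for all $z_i$ with $|w_i|\le\frac14$.*

*(c) For every $j\in\mathbb Z^d_+$ with $\sum_ij_i\le D$ there is a function $y_j:\mathbb Z\to\mathbb Q$, zero outside $[0,K]$ and with $|y_j|\le(8/\delta)^d$, such that*

$$\mathbb E[y_j(S)]=w_1^{j_1}\cdots w_d^{j_d}\qquad\text{whenever }|w_1|,\dots,|w_d|\le\tfrac14 .$$

*Proof* Let $\xi$ be the sum of three independent uniform variables on $(-N/2,N/2)$. Its cdf $F$ is a $C^2$ cubic spline whose knots $\pm N/2$ and $\pm3N/2$ lie in $\frac12+\mathbb Z$.

The first three moments of $\lceil\xi-w\rceil+w$ do not depend on $w\in\mathbb R$. This is the polynomial reproduction property of splines (Schoenberg (1946)). To see it, let $f_*$ be the density of $\xi+U$, with $U$ independent and uniform on $(0,1)$. The $r$-th moment is the continuous periodic function $\sum_k(w+k)^rf_*(w+k)$. For $r\le3$ its nonconstant Fourier coefficients vanish, because the Fourier transform of $f_*$ has a fourfold zero at every nonzero multiple of $2\pi$.

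*The densities.* Put $e_{ir}:=B+8dr\sigma_i$ for $r=0,\dots,D$. Let $e'_{ir}:=e_{ir}$ if $\nu_i=1$, and $e'_{ir}:=-e_{ir}-4$ if $\nu_i=-1$. With a formal variable $X$, define polynomials $A_{ik}$ and functions $F_i$ by

$$\sum_kA_{ik}(w)X^k=\delta(1-X)^3\sum_{r=0}^Dw^rX^{e'_{ir}},\qquad F_i(x):=F(x)+\sum_k\beta(x-k)A_{ik}(x-k).$$

Since $e_{ir}+4<2B\le K$, the perturbation is supported inside $(-N/2,N/2)$. It is $O(N^{-4})$ together with its first three derivatives.

On this middle interval $F'(x)=(\frac34-x^2/N^2)/N$. So $f_i:=F_i'$ lies between $1/(4N)$ and $1/N$ there, with $f_i'=O(N^{-2})$ and $f_i''\le-N^{-3}$. On the two outer intervals $f_i=y^2/(2N^3)$, where $y\le N$ is the distance to the end of the support. Hence $F_i$ is a cdf. Moreover, $\varphi:=\log f_i$ is $C^1$ in the interior of the support, and on all three intervals

$$\varphi''\le-\frac{1+|\varphi'|}{2N^2}.$$

Let $\xi_1,\dots,\xi_d$ be independent with cdfs $F_i$, and put $\omega_i:=\tau^{-1}(\xi_i)$. The cdf $F_i\circ\tau$ of $\omega_i$ is piecewise polynomial, and its density is at most $2/N$. The logarithm of this density is $C^1$. Apart from finitely many points, its second derivative is

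$$\varphi''(\tau)\,\tau'^2+\varphi'(\tau)\,\tau''+(\log\tau')''\le\big(1+|\varphi'(\tau)|\big)\Big(-\frac1{4N^2}+O(N^{-3})\Big)<0 .$$

So the vector is regular.

*Properties (a) and (b).* Because $\tau$ is increasing and commutes with integer shifts, $l_i=\lceil\xi_i-w_i\rceil$. This gives the bound in (a). It also gives (b), since the support of $\xi_i$ is an interval with endpoints in $\frac12+\mathbb Z$. For $|w_i|\le\frac12$, the definition of $F_i$ yields

$$\mathbb E[X^{\nu_il_i}]=\mathbb E[X^{\nu_i\lceil\xi-w_i\rceil}]+\delta\beta(w_i)(1-X)^4\sum_{r=0}^Dw_i^rX^{e_{ir}}. \tag{3}$$

Adding a multiple of $(1-X)^4$ does not change the first three moments. Since the distribution of $l_i+w_i$ is periodic in $w_i$, (a) follows.

*Property (c).* Write $\sigma(j):=\sum_ij_i\sigma_i$. We first check that if $\sum_ij_i\le D$, then no other $j'\in\mathbb Z^d_+$ has $\sigma(j')=\sigma(j)$. The power sums $\sum_ij_ii^r$, $r=0,\dots,D$, are smaller than $R$, so they are the digits of $\sigma(j)$ in base $R$. In particular $\sigma(j)<(D+1)R^D$, and $\sigma(j')=\sigma(j)$ forces $\sum_ij'_i\le D$. Then $j$ and $j'$ have the same power sums, and Newton's identities give $j'=j$.

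Now let all $|w_i|\le\frac14$, and multiply (3) by $(1-X)^3$. Up to sign, the coefficients of the first term become fourth differences of $k\mapsto F(w_i+k)$, which vanish away from the knots. All exponents of this term are therefore within distance $5$ of a multiple of $K$. The exponents of the second term lie in $B+[0,\,7+8dD\sigma_d]$.

The product over $i$ is $(1-X)^{3d}\,\mathbb E[X^S]$. A term of its expansion that uses the second summand exactly $n$ times has all its exponents in

$$K\mathbb Z+nB+I,\qquad I:=[-5d,\ 7d+8d^2D\sigma_d].$$

These sets are disjoint for $n=0,\dots,d$, because $I$ is shorter than $B$ and $K\ge(d+1)B$. So the exponent $k_j:=dB+8d\sigma(j)$ occurs only in the term with $n=d$, which is

$$\delta^d(1-X)^{7d}X^{dB}\sum_{j'\in\{0,\dots,D\}^d}w_1^{j'_1}\cdots w_d^{j'_d}\,X^{8d\sigma(j')}.$$

As $7d<8d$, the coefficient of $X^{k_j}$ is $\delta^dw_1^{j_1}\cdots w_d^{j_d}$. Thus (c) holds with

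$$y_j(k):=\delta^{-d}(-1)^{k_j-k}\binom{3d}{k_j-k}\quad\text{for }k_j-3d\le k\le k_j,$$

and $y_j(k):=0$ otherwise. □

### 4.2 Selecting a polynomial

Let $\|p\|$ denote the sum of the absolute values of the coefficients of a polynomial $p$. Put

$$t:=\sum_{i=0}^d\nu_iw_i,\qquad C:=[-\tfrac14,\tfrac14]\times[-2a,2a]^d .$$

If $|z_i|\le2a$ and $i\ge1$, then $|w_i|\le3a=1/(8d)$.

**Lemma 4** *There are numbers $\theta\in[\frac1{36},1)$, $\bar Q$ and $\Gamma=O((8/\delta)^d)$, and a cubic polynomial $H$ with $H(0)=0$ and $H(t)>0$ for $0<|t|\le1$, such that the following holds. Let $p$ be a polynomial in $w_0,\dots,w_d$ of degree at most $D$ with $\Gamma\|p\|\le M^{-4}$. Then the vector of Lemma 3 extends to a regular vector $(\omega_0,\dots,\omega_d)$, where $\omega_0$ has support $[-M-1,M]$ and density at most $2/M$. With*

$$P(z):=\theta t+\mathbb E[(l_0+S)^+]-\bar Q,$$

*this vector has the following properties.*

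*(a) $\mathbb E[l_0]+z_0$ depends on neither $z_0$ nor $p$.*

*(b) $P(z)\ge-\Gamma\|p\|$ for all $z$, and $P(z)\ge\delta-\Gamma\|p\|$ if $|t|\ge\frac18$.*

*(c) $P(z)=H(t)+p(w)$ for $z\in C$.*

*(d) For $z\in C$, the support of $(l_0,\dots,l_d)$ is a finite set independent of $z$ and $p$. The probabilities of its points are bounded below by a positive constant independent of $z$ and $p$.*

*Proof* We first treat $p=0$. Let $\xi_0$ have density $(M-x)/(2M^2)$ on $[-M,M]$, and put $\omega_0:=\xi_0-U$, with $U$ independent and uniform on $(0,1)$. The density $f_0$ of $\omega_0$ is log-concave, being a convolution of log-concave densities. On $[-M,M-1]$ it equals $(M-x-\frac12)/(2M^2)$.

For real $y$ we have $\mathbb E\lceil y-U\rceil=y$ and $\mathbb E\lceil y-U\rceil^+=y^+$. The second identity underlies the convexity theorem of Klein Haneveld et al. (2006). So (a) holds, and

$$\mathcal Q_0(x):=\mathbb E\lceil\omega_0-x\rceil^+=\mathbb E[(\xi_0-x)^+]$$

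is convex and equals $(M-x)^3/(12M^2)$ on $[-M,M]$.

Put $Y:=\sum_{i=1}^d\nu_i(l_i+w_i)$. By Lemma 3(a), $|Y|\le2dN$ and the first three moments of $Y$ are constant. By independence,

$$\mathbb E[(l_0+S)^+]=\mathbb E[\mathcal Q_0(z_0-S)]=\mathbb E[\mathcal Q_0(t-Y)].$$

Define

$$\theta:=\frac{\mathbb E(M+Y)^2}{4M^2},\qquad \bar Q:=\frac{\mathbb E(M+Y)^3}{12M^2},\qquad H(t):=\theta t+\frac{\mathbb E(M+Y-t)^3}{12M^2}-\bar Q .$$

Then $H(0)=H'(0)=0$. For $|t|\le1$ we have $M/3\le M+Y-t<2M$. This gives the bounds on $\theta$, and shows that $P(z)=H(t)\ge t^2/(12M)$ for $|t|\le1$. For fixed $z_1,\dots,z_d$, the function $P$ is convex in $t$. Hence $P\ge0$ everywhere, and $P\ge1/(768M)\ge\delta$ if $|t|\ge\frac18$. This proves (b) and (c) for $p=0$.

Now write $p(w)=\sum_jp_j(w_0)\,w_1^{j_1}\cdots w_d^{j_d}$, and define

$$\eta(x):=\sum_{k=0}^K\beta(x+k)\sum_jy_j(k)\,p_j(x+k).$$

If $\Gamma$ is a suitable integer multiple of $(8/\delta)^d$, with a factor depending only on $D$, then $\eta$ and its first three derivatives are bounded in absolute value by $\Gamma\|p\|$. Replace the cdf $F_0$ of $\omega_0$ by

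$$F_0(x)-\eta(x)+\eta(x+1).$$

This changes the density only on $[-K-\frac32,\frac12]$, where $f_0$ has slope $-1/(2M^2)$ and lies between $1/(4M)$ and $1/M$. The change and its first two derivatives are at most $2M^{-4}$ in absolute value. So on this interval the new density $f$ satisfies

$$\tfrac12f_0\le f\le\frac2M,\qquad ff''\le\frac4{M^5}\le\frac1{16M^4}\le(f')^2 .$$

Thus $f$ is a log-concave density. Together with Lemma 3(b) and $M\in\frac12+\mathbb Z$, the bound $f\ge\frac12f_0$ gives (d).

By the formula $\mathcal Q_0(x)=\sum_{k\ge0}(1-F_0(x+k))$ of Louveaux and Van der Vlerk (1993), the replacement turns $\mathcal Q_0$ into $\mathcal Q_0+\eta$. It does not affect $\mathbb E[l_0]=\lim_{k\to\infty}(\mathcal Q_0(z_0-k)-k)$, so (a) remains true. It adds $\mathbb E[\eta(z_0-S)]$ to $P(z)$, which proves (b). For $z\in C$, Lemma 3(c) gives

$$\mathbb E[\eta(z_0-S)]=\sum_jp_j(z_0)\,\mathbb E[y_j(S)]=p(w),$$

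and this proves (c). □

*Remark 1* A shift of $z$ by an integer vector $y$ with $\nu y=0$ changes none of $t$, $P(z)$ and $\chi(z_i)$. Since $\nu_0=1$, such a shift can always achieve $|z_i|\le\frac12$ for $i=1,\dots,d$. If the shifted point is not in $C$, then either $\chi(z_i)=1$ for some $i\ge1$, or $|t|\ge\frac18$.

## 5 Faces of the convex hull

We apply the construction along one edge of $\Lambda$. This produces infinitely many translated copies of $V$, and a small change of the price vector then selects one of them modulo $L$.

*Proof of Theorem 2* **Step 1: the model.** Choose an edge that attains $\rho$, with endpoints $\lambda^1$ and $\lambda^2=\lambda^1+\gamma\nu$, where $\gamma>0$. Renumber the rows so that its support is $\{0,\dots,d\}$ and the projection of $\Lambda$ onto the coordinates $0,\dots,\rho-1$ is full-dimensional. After interchanging the endpoints if necessary, $\nu_0=1$. With $a=1/(24d)$, put

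$$\hat g(x):=g(x_1/a,\dots,x_{\rho-1}/a)^2+\sum_{i=\rho}^dx_i^2,\qquad x\in\mathbb R^d,$$

and apply Section 4 with $D:=\max\{6,\deg\hat g\}$. For $i>d$, let $\omega_i$ be independent and uniform on $(0,N)$, and put $w_i:=z_i$. Then $\mathbb E[l_i]+w_i$ is constant for these rows as well.

The point $c^0:=\lambda^1+\gamma\theta\nu$ lies strictly between the endpoints of the edge. Since $\Lambda\subseteq\mathbb R^m_+$, we have $c_i^0>0$ for $i\le d$. Choose $\lambda^\circ$ in the relative interior of $\Lambda$ such that $u:=\lambda^\circ-c^0$ satisfies

$$uy\ne0\qquad\text{for all }y\in\mathbb Z^m\setminus L. \tag{4}$$

This excludes only countably many proper affine subspaces of $\operatorname{aff}\Lambda$. For small $\varepsilon>0$, write $x:=(w_1,\dots,w_d)$ and define

$$c:=c^0+\varepsilon u,\qquad p(w):=H(t-\varepsilon|x|^2)-H(t)+\varepsilon\hat g(x)-\frac\varepsilon\gamma\sum_{i=0}^du_iw_i .$$

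From here on, $O(\varepsilon)$ refers to $\varepsilon\to0$ with all previous choices fixed, uniformly in $z$. The polynomial $p$ has degree at most $D$ and $\|p\|=O(\varepsilon)$, so Lemma 4 provides $\omega_0$. All marginal densities are unimodal and at most $2/N$. Their total variations are thus at most $4/N$, and $N$ can be taken as large as we like.

**Step 2: a decomposition.** Define

$$\Delta(z):=\mathbb E\big[v_{LP}(l)-\max\{\lambda^1l,\lambda^2l\}\big]\ge0 .$$

We have $\max\{\lambda^1l,\lambda^2l\}=\lambda^1l+\gamma(l_0+S)^+$, and $\mathbb E[l]+w$ is a constant vector. Hence

$$c^0z+Q(z)=Q^0+\delta\sum_{i=1}^dc_i^0\chi(z_i)+\gamma P(z)+\Delta(z), \tag{5}$$

where the constant $Q^0$ does not depend on $\varepsilon$.

For $i>d$, the function $Q$ is affine in $z_i$ between consecutive integers. So $(z,Q(z))$ is a convex combination, with positive weights, of the points of the graph obtained by rounding these coordinates up or down. It therefore suffices to minimize over

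$$Z:=\{z\in\mathbb R^m:z_i\in\mathbb Z\text{ for }i>d\}.$$

We identify $C$ with $C\times\{0\}\subseteq Z$, and put $G:=\{y\in\mathbb Z^m:\nu y=0\}$.

**Step 3: the translates on which $\Delta$ vanishes.** By Lemma 4(d), the support $\Sigma$ of $l$ is the same for all $z\in C$ and all small $\varepsilon$. Let

$$\mathcal A:=\big\{y\in G:\ v_{LP}(k-y)=\max\{\lambda^1(k-y),\lambda^2(k-y)\}\text{ for all }k\in\Sigma\big\}.$$

Then $\Delta=0$ on $C+\mathcal A$. We need three further facts.

First, $\mathcal A$ is nonempty. Let $r$ be the sum of the columns of $\bar W$ whose dual constraints are tight on the whole edge. Then $\lambda r$ is maximized over $\Lambda$ exactly on this edge. So $-nr\in\mathcal A$ for all large integers $n$.

Second, $\Delta$ is bounded below on $C+(G\setminus\mathcal A)$ by a positive constant independent of $\varepsilon$. Indeed, for $k\in\mathbb Z^m$ and $j=1,2$,

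$$v_{LP}(k)-\lambda^jk=\min\{(\bar q-\lambda^j\bar W)y:\bar Wy=k,\ y\ge0\text{ integer}\}.$$

This number is either zero or at least the smallest positive entry of $\bar q-\lambda^j\bar W$. The claim follows from the lower bound on the probabilities in Lemma 4(d).

Third, the minimizers of $uy$ over $\mathcal A$ form a single coset $y^*+(\mathbb Z^m\cap L)$. For $y\in\mathcal A$ we have $\lambda^1y=\lambda^2y=c^0y$, so the definition of $\mathcal A$ and Lipschitz continuity show that $c^0y+v_{LP}(-y)$ is bounded on $\mathcal A$. By (2), applied to $\lambda^\circ$,

$$uy\ge\alpha\operatorname{dist}(y,L)-\text{const},\qquad y\in\mathcal A .$$

Only finitely many cosets of $\mathbb Z^m\cap L$ in $\mathbb Z^m$ lie within a given distance of $L$, so the minimum is attained. Both $\mathcal A$ and $uy$ are invariant under shifts by $\mathbb Z^m\cap L$, and (4) makes the minimizing coset unique.

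**Step 4: the minimizers.** By (5), Remark 1, Lemma 4(b) and the second fact, there is a $\kappa>0$ independent of $\varepsilon$ such that

$$c^0z+Q(z)\ge Q^0+\kappa-O(\varepsilon),\qquad z\in Z\setminus(C+\mathcal A).$$

Moreover, $\lambda^\circ z+Q(z)\ge\lambda^\circ\mathbb E[\omega]$, which is bounded below independently of $\varepsilon$. Since $c=(1-\varepsilon)c^0+\varepsilon\lambda^\circ$, we obtain

$$cz+Q(z)\ge Q^0+\kappa-O(\varepsilon),\qquad z\in Z\setminus(C+\mathcal A). \tag{6}$$

Now let $z=\bar z+y$ with $\bar z\in C$ and $y\in\mathcal A$, and compute $x$ and $t$ from $\bar z$. By (5), Lemma 4(c) and the definition of $p$,

$$cz+Q(z)=Q^0+\varepsilon uy+\delta\sum_{i=1}^dc_i\chi(\bar z_i)+\gamma H(t-\varepsilon|x|^2)+\gamma\varepsilon\hat g(x). \tag{7}$$

For small $\varepsilon$ the last three terms are nonnegative. They all vanish exactly when $|\bar z_i|\le a$ for $i=1,\dots,d$ (so that $x_i=\bar z_i$), $t=\varepsilon|x|^2$, and $\hat g(x)=0$. Equivalently, $\bar z$ belongs to

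$$\tilde V:=\Big\{\Big(\varepsilon a^2|x'|^2-a\sum_{i=1}^{\rho-1}\nu_ix'_i,\ ax',\ 0,\dots,0\Big):x'\in V\Big\}\subseteq C .$$

The minimum of (7) is thus $Q^0+\varepsilon uy^*$, which is below the bound in (6) for small $\varepsilon$. So the minimizers over $Z$ form the set $\tilde V+y^*+(\mathbb Z^m\cap L)$. The vector $c$ lies in the relative interior of $\Lambda$. By Step 2 and Lemma 2,

$$\mathcal F(c)=\operatorname{conv}\tilde V+y^*+L .$$

The set $\tilde V$ is the image of $\{(x',|x'|^2):x'\in V\}$ under an injective linear map into the span of the first $\rho$ unit vectors. This span meets $L$ only in the origin, because the corresponding projection of $\Lambda$ is full-dimensional. This gives the affine isomorphism.

If $L=\{0\}$, then all minimizers over $Z$ agree in the coordinates $i>d$. By Step 2 there are no other minimizers, so the set of minimizers is $\tilde V+y^*$, which is homeomorphic to $V$. □

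*Proof of Corollary 1* By Theorem 2, every coordinate projection of $\operatorname{conv}V$ is an affine image of some $\mathcal F(c)$. Unused coordinates of $V$ can be set to zero.

(a) A closed semialgebraic set is a finite union of sets $\{x:g_{j1}(x)\ge0,\dots,g_{jn}(x)\ge0\}$ with polynomials $g_{ji}$ (Bochnak et al. (1998), Theorem 2.7.2). After scaling, we may assume that the given set lies in $[-1,1]^k$ and that all $|g_{ji}|\le1$ on this cube. It is then the projection of

$$V=\Big\{(x,y)\in[-1,1]^{k+n}:\ \prod_j\sum_i\big(g_{ji}(x)-y_i^2\big)^2=0\Big\},$$

and, being convex, also the projection of $\operatorname{conv}V$.

(b) Let $\Phi:\mathbb R^2\to\mathbb R^{27}$ list the nonconstant monomials of degree at most six. Scheiderer (2018) proves that the convex hull of the image of the closed unit disc under $\Phi$ is not semidefinite representable. This image is a projection of the algebraic set

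$$V=\{(\Phi(x),y):|x|^2+y^2=1\}\subseteq[-1,1]^{28}.$$

Semidefinite representability is preserved under affine sections and affine images, so the epigraph of the corresponding $Q^{**}$ does not have this property. □

## 6 Hardness of evaluating the convex hull

*Proof of Theorem 3* Abrahamsen et al. (2022) prove that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution in $[\frac12,2]^d$. Map this cube affinely onto $[-a,a]^d$ and add the squared residuals. This gives a rational polynomial $g\ge0$ of degree at most four, and the question is whether $g$ has a zero in $[-a,a]^d$.

Apply Section 4 with $m=d+1$, $D=4$, all $\nu_i=1$, the smallest admissible $K$, and

$$p(w):=\varepsilon g(w_1,\dots,w_d),\qquad \varepsilon:=\frac1{\Gamma M^4(1+\|g\|)}.$$

The numbers $K$, $N$ and $M$ are polynomially bounded in $d$. Each density has $O(N)$ pieces of bounded degree, and the formulas of Section 4 produce their rational coefficients in polynomial time. The breakpoints are rational too, because $\tau(x)=x-\delta$ at the preimages of the breakpoints of $F_i$. The rational number $\bar Q$ is computed from the first three moments of $Y$ at $z=0$. So the instance is constructed in polynomial time.

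In the pooling model $Q(z)=\mathbb E[(l_0+S)^+]$. Therefore

$$f(z):=\theta\sum_{i=0}^dz_i+Q(z)-\bar Q=\theta\delta\sum_{i=1}^d\chi(z_i)+P(z).$$

We have $\Gamma\|p\|\le M^{-4}\le\delta/256$. By Lemma 4(b), $f\ge\delta/36-\delta/256>0$ at every point that no shift from Remark 1 moves into $C$. On $C$,

$$f(z)=\theta\delta\sum_{i=1}^d\chi(z_i)+H(t)+\varepsilon g(w_1,\dots,w_d)\ge0 .$$

Equality holds exactly when $(z_1,\dots,z_d)$ is a zero of $g$ in $[-a,a]^d$ and $\sum_{i=0}^dz_i=0$.

Suppose that $g$ has such a zero, and let $z\in C$ be the corresponding point. By Proposition 1, $Q^{**}$ depends only on the sum of its arguments. So $Q^{**}(0)=Q^{**}(z)\le Q(z)=\bar Q$.

Otherwise, compactness of $C$ gives $f\ge\kappa$ on $\mathbb R^m$ for some $\kappa>0$. Then $\bar Q+\kappa-\theta\sum_iz_i$ is an affine minorant of $Q$, and $Q^{**}(0)>\bar Q$. □

*Remark 2* In these instances each $l_i$ takes polynomially many consecutive integer values. Hence $Q(z)$ can be computed exactly in polynomial time for rational $z$, by convolution.

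## 7 Discussion and future research directions

The principle behind the claim of Van der Vlerk (2004) is valid for all distributions exactly when $\rho\le1$. For every other TU recourse structure, there are distributions for which no change of the right-hand side, the costs, or the deterministic matrices yields the convex hull. Independence, log-concavity and small total variation do not prevent this. For large $\rho$, they do not even guarantee a semidefinite formulation.

These results concern exact representation and exact evaluation. The polynomials in Section 4 enter with very small coefficients, so the results are consistent with the total variation error bounds, and they do not show that approximating the hull is hard. It would be useful to know the best accuracy that a modified distribution can achieve when $\rho\ge2$. We also do not claim that the number 29 in Corollary 1 is optimal; the smallest coupling rank at which semidefinite representability can fail remains to be determined.
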